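# When Is a Random Design Identifiable for an Interaction Model?

Claude

*Autonomous unpublished manuscript*

Consider a hierarchical model in $M$ variables with interactions of a fixed order $d$. The variables are all treated as factors with $K\ge2$ levels, or are all modelled by splines of a fixed degree with simple knots on $K$ equal intervals. The model cannot be identifiable unless there are as many observations as parameters and each tensor product B-spline is nonzero at some design point. For random designs it is shown that, with probability tending to one as the number of parameters grows, the model becomes identifiable at the very observation at which these two conditions are first met. It is assumed that the model contains a fixed positive fraction of the interactions of order $d$, which is automatic when $M$ is bounded. It is also assumed that the design density is within constant factors of a product of densities that are bounded away from zero and infinity. No relation between $M$ and $K$ is required. In particular, a random saturated design for all interactions of order at most $d$ among many two-level factors is nonsingular with probability tending to one. For fixed $M$, the result gives the exact sample size at which the maximum likelihood estimate in a hierarchical log-linear or logspline model comes into existence.

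*AMS 2020 subject classifications.* Primary 62G08, 60B20; secondary 62K15, 62H17, 05C80.

*Key words and phrases.* Interactions, polynomial splines, identifiability, saturated design, hitting time, random tensors.

## 1. Introduction

Consider fitting a function of $M$ variables by a sum of functions of at most $d$ variables each. An example with $M=3$ and $d=2$ is

$$g(x_1,x_2,x_3)=g_{12}(x_1,x_2)+g_{13}(x_1,x_3)+g_{23}(x_2,x_3).$$

Stone (1991) takes the summands to be tensor product splines on a grid with $K$ intervals in each direction, and he shows that least squares attains the $d$-dimensional rate of convergence. Splines of degree zero give the ordinary ANOVA models for $M$ factors with $K$ levels.

The first question about such a fit is whether the data determine it. The model is called identifiable if its design matrix has full rank. Theorem 1 of Stone (1991) gives a sufficient condition for this under random sampling with $M$ fixed. When the model contains two disjoint interactions of order $d$, that condition asks for more than $K^{2d}$ observations, although the number of parameters is only of order $K^d$.

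There are two evident necessary conditions:

(a) the number of observations is at least the number of parameters;

(b) no tensor product B-spline in the model vanishes at all the design points.

For factors, (b) says that the marginal tables of the model have no empty cell. These conditions are not sufficient. For the additive model in two factors with two levels, the design $(1,1),(1,1),(2,2)$ satisfies both, and yet the main effects are confounded. Overlapping interactions can be confounded in many more ways.

The purpose of this paper is to show that, for large random designs satisfying the two conditions of Section 2, such confounding is over by the time (a) and (b) both hold. Not even one additional observation is needed. When the variables are few and the grid is fine, (b) is the last condition to be met. When the variables are many and the grid is coarse, (a) is the last, and the result asserts the nonsingularity of a square random matrix with strongly dependent entries. The theorem covers both cases and everything between them.

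## 2. Statement of results

Fix integers $d\ge1$ and $m\ge0$ and numbers $\kappa\ge1$ and $\delta>0$. Let $\mathbf X,\mathbf X_1,\mathbf X_2,\ldots$ be independent random vectors in $[0,1]^M$ with a common density $f$.

**CONDITION 1.** There are densities $f_1,\ldots,f_M$ on $[0,1]$ such that $\kappa^{-1}\le f_l\le\kappa$ for all $l$ and
$$\kappa^{-1}\le \frac{f(\mathbf x)}{f_1(x_1)\cdots f_M(x_M)}\le\kappa,\qquad \mathbf x\in[0,1]^M.$$

For fixed $M$, this holds for some $\kappa$ if and only if $f$ is bounded away from zero and infinity.

Let $K\ge2$, and divide $[0,1]$ into $K$ intervals of equal length, closed on the left. Let $\mathcal B$ be the space of piecewise polynomials of degree at most $m$ on these intervals that, if $m\ge1$, have $m-1$ continuous derivatives. It has a basis of B-splines $B_1,\ldots,B_J$, where $J=K+m$. For $s\subset\{1,\ldots,M\}$, let $\mathcal G_s$ be the span of the functions
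$$B_{s\mathbf j}(\mathbf x)=\prod_{l\in s}B_{j_l}(x_l),\qquad \mathbf j\in\{1,\ldots,J\}^s .$$

Let $\mathcal S$ be a collection of subsets of $\{1,\ldots,M\}$ that is closed under taking subsets and whose largest members have size $d$. The model is $\mathcal G=\sum_{s\in\mathcal S}\mathcal G_s$, and its dimension is
$$N=\sum_{s\in\mathcal S}(J-1)^{\#(s)} .$$

**CONDITION 2.** $\mathcal S$ has at least $\delta M^d$ members of size $d$.

With a suitable $\delta$, this condition admits every hierarchical model of order $d$ when $M$ is bounded. It also admits the model with all interactions of order at most $d$ for every $M\ge d$.

Set
$$\mathcal N_n=\{g\in\mathcal G: g(\mathbf X_i)=0\text{ for }1\le i\le n\}.$$
The model is *identifiable* at sample size $n$ if $\mathcal N_n=\{0\}$. Let $\tau$ be the least such $n$. Let $\sigma$ be the least $n$ such that each $B_{s\mathbf j}$ with $s\in\mathcal S$ is nonzero at one or more of $\mathbf X_1,\ldots,\mathbf X_n$. The necessity of (a) and (b) says that $\tau\ge\max(N,\sigma)$.

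**THEOREM 1.** *For every $\varepsilon>0$ there is a number $N_0$, depending only on $\varepsilon,d,m,\kappa$ and $\delta$, such that*
$$P\big(\tau=\max(N,\sigma)\big)\ge1-\varepsilon$$
*whenever Conditions 1 and 2 hold and $N\ge N_0$.*

The first consequence concerns many variables.

**COROLLARY 1.** *Suppose Conditions 1 and 2 hold and $M^d/\log K\to\infty$. Then $P(\tau=N)\to1$. In particular, let $d$ be fixed, let $N=\sum_{j\le d}\binom Mj$, and let $\mathbf z_1,\ldots,\mathbf z_N$ be independent and uniform on $\{-1,1\}^M$. Then the $N\times N$ matrix*
$$\Big(\prod_{l\in s}z_{il}\Big)_{1\le i\le N,\ \#(s)\le d}$$
*is nonsingular with probability tending to one as $M\to\infty$.*

The next concerns the setting of Stone (1991). Let $f^{(s)}$ be the marginal density of the coordinates of $\mathbf X$ in $s$. Set
$$\gamma=\max_{s,F}\ \frac{\dim F}{(m+1)^{\dim F}\,\min_F f^{(s)}} ,$$
where $s$ ranges over the members of $\mathcal S$ of size $d$, and $F$ ranges over the closed faces of $[0,1]^s$, including the cube itself.

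**COROLLARY 2.** *Suppose $M$, $\mathcal S$ and $f$ are fixed and $f$ is continuous and positive on $[0,1]^M$. Then $\tau/(K^d\log K)\to\gamma$ in probability as $K\to\infty$.*

For the uniform density, $\gamma=d$ when $m=0$. When $m\ge1$, the maximum is attained at the edges of the cube and $\gamma=1/(m+1)$ for every $d$.

Consider also the family of densities $e^g/\int e^g$, $g\in\mathcal G$. This is a hierarchical log-linear model when $m=0$ and a logspline model when $m\ge1$. It need not contain $f$.

**COROLLARY 3.** *Suppose Conditions 1 and 2 hold and $N\to\infty$. With probability tending to one, the following holds for all $n\ge N$ simultaneously: the maximum likelihood estimate based on $\mathbf X_1,\ldots,\mathbf X_n$ exists if and only if $n\ge\sigma$. If $M$ is bounded, the restriction $n\ge N$ can be dropped.*

Positive margins do not in general guarantee the existence of this estimate in a contingency table [see Haberman (1974) and Fienberg and Rinaldo (2012)]. By Corollary 3, they do so with high probability in tables with a fixed number of factors, a large common number of levels and comparable cell probabilities.

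Condition 2 cannot simply be omitted. Let $m=0$ and $K=2$, let $f$ be uniform, and let the maximal members of $\mathcal S$ be $\{1,l\}$, $2\le l\le M$. Then $\mathcal G$ is the direct sum of two spaces of dimension $M$, one for each level of the first factor. Thus $\tau=N$ requires that the first $2M$ observations be split evenly between these levels. The probability of this tends to zero, whereas $P(\sigma\le N)\to1$.

Note also that Theorem 1 concerns rank only. It gives no bound on the condition number of the design matrix at time $\tau$.

For fixed $M$, Stone's sufficient condition can be relaxed to $n\ge CN\log N$ for a sufficiently large constant $C$, by combining his Lemma 1 with the results of Cohen, Davenport and Leviatan (2013). Exact results are known for several relatives of the case $m=0$ with $M$ bounded. When $d=1$ and $M=2$, identifiability is connectedness of a bipartite graph, and Theorem 1 is a bipartite form of the hitting time theorem of Bollobás and Thomason (1985). For the incidence matrices of hypergraphs with a fixed edge size, which correspond to $d=1$, see Cooper, Frieze and Pegden (2019) and Vojnović and Wang (2026). The latter paper also treats the existence of maximum likelihood estimates in the hypergraph $\beta$-model.

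When $m=0$, $M=d+1$ and all interactions of order $d$ are present, identifiability is the vanishing of a real cohomology group of a random multipartite complex. The corresponding problem for the full simplex was studied by Linial and Meshulam (2006) and Meshulam and Wallach (2009). Hitting time theorems for it were obtained by Kahle and Pittel (2016) and, with integer coefficients, by Łuczak and Peled (2018) and Newman and Paquette (2023).

For growing $M$, the case $d=1$ of the last assertion of Corollary 1 is the theorem of Komlós (1967). Sparse matrices with independent entries, which resemble the case $d=1$ with large $K$, are treated by Addario-Berry and Eslava (2014) and Basak and Rudelson (2021). For two-level factors and $d\ge2$, the closest results I know are those of Abbe, Shpilka and Wigderson (2015) and Baldi and Vershynin (2019). They give linear independence of $(1-o(1))N$ rows of the matrix in Corollary 1, rather than of all $N$.

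## 3. Proofs

Several of the devices below are borrowed. The averaging over a base point in Lemma 2 and the use of minimal connected representations in Lemma 8 come from the work on random complexes cited above. Standard monomials are used in Lemma 4 as in Nie and Wang (2015). The reduction modulo 2 in Lemma 5 and the averaging over rows in Lemma 6 follow the treatment of sparse matrices by Ferber, Kwan and Sauermann (2022); see also Rudelson and Vershynin (2008).

We use the following polynomial Littlewood–Offord theorem [Razborov and Viola (2013), building on Costello, Tao and Vu (2006); see also Meka, Nguyen and Vu (2016)].

**(LO)** *There is a function $\psi_d$, with $\psi_d(r)\to0$ as $r\to\infty$, that has the following property. Suppose a real multilinear polynomial of degree $d$ has at least $r$ monomials of degree $d$ with nonzero coefficients and pairwise disjoint sets of variables. Then it vanishes on at most a fraction $\psi_d(r)$ of $\{0,1\}^M$.*

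It suffices to prove Theorem 1 along an arbitrary sequence of problems that satisfy Conditions 1 and 2 and have $N\to\infty$. We may pass to subsequences. An event holds *with high probability* if its probability tends to one along the sequence. The letters $c$ and $C$ denote positive numbers that depend only on $d,m,\kappa,\delta$ and may change from line to line.

Let $\nu$ be the product distribution with density $f_1\cdots f_M$, and set $w(g)=\nu(g\ne0)$. Let $V$ be the set of pairs $v=(s,\mathbf j)$ with $s$ maximal in $\mathcal S$, and call $s$ the *term* of $v$. Set
$$U_v=\{B_v\neq0\},\qquad p_v=P(\mathbf X\in U_v).$$
For $T\subset V$, let $\mathcal G(T)$ be the span of $B_v$, $v\in T$. Since the B-splines are nonnegative and sum to one, $\mathcal G(V)=\mathcal G$, and $\sigma$ is the first time that every $U_v$ contains a design point.

An *$s$-cell* is a set obtained by restricting each coordinate in $s$ to one of the $K$ intervals. We need the following standard facts about the B-splines with a given term $s$ [see de Boor (1978)].

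(B1) Up to a null set, $U_v$ is a product of intervals made up of between $1$ and $(m+1)^{\#(s)}$ $s$-cells. Its sides in the directions of $s$ have length at most $(m+1)/K$. If $K>m$, different $v$ give different unions of cells.

(B2) These B-splines can be divided into at most $(m+1)^d$ classes, within each of which the sets $U_v$ are disjoint.

(B3) A linear combination of these B-splines is nonzero almost everywhere on $U_v$ whenever the coefficient of $B_v$ is nonzero. This follows from local linear independence.

Let $D$ be $(m+1)^d$ times the number of maximal members of $\mathcal S$. No point lies in more than $D$ of the sets $U_v$. By Conditions 1 and 2,

$$c(MK)^d\le N\le\#(V)\le C(MK)^d,\qquad D\le CM^d, \tag{1}$$

and

$$cK^{-\#(s)}\le p_v,\ \nu(U_v)\le CK^{-\#(s)}\quad\text{if $v$ has term } s. \tag{2}$$

Let $\mathcal E_n$ be the set of $v$ such that $U_v$ contains none of $\mathbf X_1,\ldots,\mathbf X_n$. Set $\lambda(n)=E\#(\mathcal E_n)=\sum_v(1-p_v)^n$.

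**LEMMA 1.** *$P(\sigma>n)\le\lambda(n)$ and $P(\sigma\le n)\le D/\lambda(n)$.*

PROOF. The first inequality is Markov's. By (B2), there is a class of pairwise disjoint sets $U_v$ in which the expected number of empty sets is at least $\lambda(n)/D$. The indicators of emptiness of disjoint sets are negatively correlated, so the variance of this number is at most its mean. The second inequality now follows from Chebyshev's. □

Set $\operatorname{cost}(T)=\sum_{v\in T}\nu(U_v)$ and
$$\operatorname{cost}(g)=\min\{\operatorname{cost}(T):g\in\mathcal G(T)\}.$$
This function of $g$ is subadditive. Also set
$$w_0=2^{-d-1},\qquad \Gamma=3d(2m+2)^dM^{d-1}.$$

**LEMMA 2.** (i) *If $g\in\mathcal G$ and $w(g)\le w_0$, then $\operatorname{cost}(g)\le\Gamma w(g)$.*

(ii) *Let $\varepsilon,\eta>0$. If $M$ is sufficiently large in terms of $\varepsilon,\eta,d$ and $m$, then every $g\in\mathcal G$ with $w(g)\le1-\varepsilon$ has $\operatorname{cost}(g)\le\eta M^d$.*

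PROOF. Let $(\mathbf x_r,\mathbf a)$ be the point that agrees with $\mathbf x$ on $r$ and with $\mathbf a$ elsewhere. Set
$$\Delta_s(\mathbf a,\mathbf x)=\sum_{r\subset s}(-1)^{\#(s)-\#(r)}g(\mathbf x_r,\mathbf a).$$
Then $\Delta_s=0$ for $s\notin\mathcal S$, and $\Delta_s(\mathbf a,\cdot)\in\mathcal G_s$ for $s\in\mathcal S$. If $\#(s)=d$, then $\Delta_s$ depends only on the coordinates of $\mathbf a$ and $\mathbf x$ in $s$. By Möbius inversion,

$$g(\mathbf x_r,\mathbf a)=\sum_{s\subset r}\Delta_s(\mathbf a,\mathbf x). \tag{3}$$

Let $\mathbf A$ and $\mathbf A'$ be independent with distribution $\nu$, and let $\xi_s$ be the indicator that $\Delta_s(\mathbf A,\mathbf A')\ne0$. Then $E\xi_s\le2^dw(g)$. Set $W=\sum_{\#(s)=d}\xi_s$.

By (B2) and (B3), applied to a maximal set containing $s$, every $h\in\mathcal G_s$ has $\operatorname{cost}(h)\le(m+1)^dw(h)$. Take $r=\{1,\ldots,M\}$ in (3) and average over $\mathbf a$. There are at most $dM^{d-1}$ sets of size less than $d$, so

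$$\operatorname{cost}(g)\le(m+1)^d\big[EW+d2^dM^{d-1}w(g)\big]. \tag{4}$$

A set of size $d$ meets at most $dM^{d-1}$ such sets, and the indicators of disjoint sets of size $d$ are independent. Hence

$$\operatorname{var}(W)\le dM^{d-1}EW. \tag{5}$$

Given $\mathbf A$ and $\mathbf A'$, (3) expresses $g(\mathbf A'_r,\mathbf A)$ as a multilinear polynomial of degree at most $d$ in the indicator vector of $r$. This polynomial has $W$ nonzero coefficients of degree $d$. If $r$ is chosen uniformly at random, then $(\mathbf A'_r,\mathbf A)$ has distribution $\nu$.

A nonzero multilinear polynomial of degree at most $d$ is nonzero on at least a fraction $2^{-d}$ of $\{0,1\}^M$. To see this, fix the variables outside a monomial of highest degree. Consequently $P(W>0)\le2^dw(g)$, which is at most $1/2$ in case (i). By (5) and Schwarz's inequality,
$$(EW)^2\le P(W>0)\big[(EW)^2+dM^{d-1}EW\big].$$
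Thus $EW\le2d\,2^dM^{d-1}w(g)$, and (i) follows from (4).

Suppose now that $\operatorname{cost}(g)>\eta M^d$ and $M$ is large. By (4), $EW\ge\eta'M^d$, where $\eta'=\eta(m+1)^{-d}/2$. By (5), $W\ge\eta'M^d/2$ except on an event of probability at most $4d/(\eta'M)$. In that case a greedy choice gives at least $\eta'M/(2d)$ disjoint monomials of degree $d$ with nonzero coefficients. By (LO),
$$1-w(g)\le\frac{4d}{\eta'M}+\psi_d\Big(\frac{\eta'M}{2d}\Big).$$
This is less than $\varepsilon$ for large $M$, which proves (ii). □

**LEMMA 3.** *Let $\mathcal F$ be a subspace of $\mathcal G$ of dimension at most $t$, where $1\le t\le n$. The probability that $\mathcal F\cap\mathcal N_n$ contains a function $g$ with $w(g)\ge w_0$ is at most*
$$(en/t)^t\exp[-(n-t)w_0/\kappa].$$

PROOF. There is a set $I$ of at most $t$ indices such that $\mathcal F\cap\mathcal N_n$ equals $\{g\in\mathcal F:g(\mathbf X_i)=0\text{ for }i\in I\}$. On the event in question, the common zero set of this space has probability at most $1-w_0/\kappa$ and contains all the other design points. Condition on $\mathbf X_i$, $i\in I$, and sum over the at most $(en/t)^t$ choices of $I$. □

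The next two lemmas show that, when $M$ is large, a linear relation among the first $N$ rows of the design matrix must involve a positive fraction of them. The *level vector* of a point is the vector in $\{1,\ldots,K\}^M$ that lists the intervals containing its coordinates.

**LEMMA 4.** *Set $\delta_1=\delta2^{-d-1}$, and let $\mathcal R$ be a collection of at least $\delta_1M^{d-1}$ sets of size $d-1$. Let $\phi(\mathbf x)$ be the vector over $\mathbb F_2$ whose entries are the indicators at $\mathbf x$ of all $r$-cells, $r\in\mathcal R$. There is a number $c_1\in(0,1]$, depending only on $d,\kappa$ and $\delta$, such that, for $M$ sufficiently large,*
$$\nu(\phi\in H)\le e^{-c_1M}$$
*for every subspace $H$ of dimension less than $c_1(MK)^{d-1}$.*

PROOF. If $d=1$, then $\phi=1$ and $H=\{0\}$, so there is nothing to prove. Let $d\ge2$.

Each level has $\nu$-probability at least $1/(\kappa K)$. We can therefore generate the level vector as follows. Put each coordinate in a random set $F$ independently with probability $1/\kappa$. Give the coordinates in $F$ independent uniform levels, and draw the others from the residual distributions.

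The number of members of $\mathcal R$ contained in $F$ has mean at least $2\delta_2M^{d-1}$, where $\delta_2=\delta_1\kappa^{1-d}/2$. Changing the membership of one coordinate changes this number by at most $M^{d-2}$. By the bounded differences inequality, it is at least $\delta_2M^{d-1}$ except on an event of probability at most $\exp(-2\delta_2^2M)$.

Fix such an $F$ and the levels outside it. Let $Z\subset\{1,\ldots,K\}^F$ be the set of level vectors for which $\phi\in H$, and set $\beta=\delta_22^{-d}$. It suffices to show that $\#(Z)\ge e^{-\beta M}K^{\#(F)}$ implies $\dim H\ge\beta(MK)^{d-1}$.

Identify the levels with $K$ distinct elements of a field of characteristic two. Let $Q$ be the set of exponent vectors of the standard monomials of the vanishing ideal of $Z$, relative to some monomial order. These monomials form a basis for the functions on $Z$, so $\#(Q)=\#(Z)$. Moreover, $Q\subset\{0,\ldots,K-1\}^F$, and $Q$ is closed under decreasing coordinates.

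Let $Q_r$ be the projection of $Q$ onto the coordinates in $r$. Shearer's projection inequality [Chung, Graham, Frankl and Shearer (1986)] states that
$$\#(Q)^{b}\le\prod_r\#(Q_r),\qquad b=\binom{\#(F)-1}{d-2},$$
where $r$ ranges over the subsets of $F$ of size $d-1$. Since $1-x\le-\log x$ and $b\le M^{d-2}$,
$$\sum_r\big[1-\#(Q_r)/K^{d-1}\big]\le\beta M^{d-1}.$$
Since $Q$ is closed under decreasing coordinates, it has at least $(K-1)^{d-1}-[K^{d-1}-\#(Q_r)]$ members with support exactly $r$. The number of members of $Q$ whose support belongs to $\mathcal R$ is therefore at least
$$\delta_2M^{d-1}(K-1)^{d-1}-\beta(MK)^{d-1}\ge\beta(MK)^{d-1}.$$

The corresponding monomials are linearly independent on $Z$. They lie in the column space of the matrix whose rows are the values of $\phi$ on $Z$. The rank of this matrix is unchanged by extending the field, and it is at most $\dim H$. □

**LEMMA 5.** *There is a number $c_0>0$, depending only on $d,m,\kappa$ and $\delta$, such that if $M\to\infty$, then with high probability every set of at most $c_0N$ of the functionals $g\mapsto g(\mathbf X_i)$, $1\le i\le N$, is linearly independent on $\mathcal G$.*

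PROOF. Call a nonempty set $R\subset\{1,\ldots,N\}$ *even* if, for every $s\in\mathcal S$, every $s$-cell contains an even number of the points $\mathbf X_i$, $i\in R$. We first show that, with probability one, every dependent set contains an even set.

Given the level vectors, each minor of the design matrix is a polynomial in the coordinates of the design points. Thus, with probability one, a dependent set remains dependent when every coordinate is moved to the midpoint of its interval.

The functions $(x-j/K)^m\operatorname{ind}(x\ge j/K)$, $0\le j<K$, belong to $\mathcal B$, and their values at the $K$ midpoints form a nonsingular triangular matrix. Hence the restriction of $\mathcal G$ to the grid of midpoints contains the indicator of every $s$-cell, $s\in\mathcal S$. The rows of these indicators therefore satisfy a real linear relation, and so they satisfy one with relatively prime integer coefficients. The indices with odd coefficients form an even set.

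Let $q_t$ be the probability that $t$ independent points with distribution $\nu$ form an even set. By Condition 1, it remains to prove that

$$\sum_{1\le t\le c_0N}\binom Nt\kappa^tq_t\to0. \tag{6}$$

Set $y=t(\kappa/K)^d$. By (1), $\binom Nt\kappa^t\le(CM^d/y)^t$.

Suppose first that $y\le1/2$. By Condition 2, $\mathcal S$ has at least $\delta M/d$ disjoint members of size $d$. For each such $s$, evenness requires that the points can be paired so that partners share an $s$-cell. This has probability at most $t^{t/2}(\kappa/K)^{dt/2}=y^{t/2}$. These events are independent, so $q_t\le y^{\delta Mt/(2d)}$. For large $M$, the corresponding term of (6) is at most $(CM^d2^{-\delta M/(2d)})^t$. The sum of these terms tends to zero.

Suppose now that $y>1/2$. By considering a random partition, we can divide the coordinates into sets $F_1$ and $F_2$ so that at least $\delta2^{-d}M^d$ members of $\mathcal S$ of size $d$ have exactly one coordinate in $F_2$. For $l\in F_2$, set
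$$\mathcal R_l=\{r\subset F_1:\#(r)=d-1,\ r\cup\{l\}\in\mathcal S\}.$$
Call $l$ *good* if $\#(\mathcal R_l)\ge\delta_1M^{d-1}$. There are at least $\delta_1M$ good coordinates.

Fix a good $l$, and let $\phi_1,\ldots,\phi_t$ be the vectors of Lemma 4 for $\mathcal R_l$ at the $t$ points. They depend only on the coordinates in $F_1$. Set
$$k=\min\big(\lceil t/4\rceil,\lceil c_1(MK)^{d-1}\rceil\big).$$
Go through the vectors in order. Add a vector to the current block if it is outside the span of that block, and discard it otherwise. Start a new, empty block whenever the current one reaches size $k$.

By Lemma 4, the probability of $t/4$ or more discards is at most $2^te^{-c_1Mt/4}$. If there are fewer, we obtain $L$ disjoint blocks of $k$ linearly independent vectors, where $kL\ge t/2$.

Condition on the coordinates in $F_1$, and suppose these blocks exist. Let $\alpha_1,\ldots,\alpha_K$ be the probabilities of the levels of coordinate $l$. Evenness requires that, for each level $b$, the vectors $\phi_i$ of the points at level $b$ sum to zero. By Fourier inversion over $\mathbb F_2$, the conditional probability of this is
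$$E\prod_{i=1}^t\chi_i,\qquad\text{where }\chi_i=\sum_{b=1}^K\alpha_b(-1)^{\zeta_b\cdot\phi_i}$$
and $\zeta_1,\ldots,\zeta_K$ are independent uniform vectors over $\mathbb F_2$.

Now $|\chi_i|\le1$. Within a block, the $\chi_i$ are independent copies of $\chi=\sum_b\pm\alpha_b$, where the signs are independent and symmetric. Hölder's inequality over the $L$ blocks bounds the conditional probability by $(E|\chi|^L)^k$.

Since $\max_b\alpha_b\le1-1/(2\kappa)$, we have $E|\chi|^L\le E|\chi|\le[1-1/(2\kappa)]^{1/2}$. Since $\sum_b\alpha_b^2\le\kappa/K$, Hoeffding's inequality gives $E|\chi|^L\le2^{-L}+2e^{-K/(8\kappa)}$. Together these yield $E|\chi|^L\le e^{-c\min(L,K)}$. Hence, by (1) and the choice of $k$,
$$(E|\chi|^L)^k\le\exp[-c\min(t,N/M)].$$

Given the coordinates in $F_1$, the requirements for different good $l$ are independent. Therefore, for large $M$,
$$q_t\le M2^te^{-c_1Mt/4}+\exp[-c\min(Mt,N)]\le e^{-c_2Mt}+e^{-c_2N},$$
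where $c_2>0$ depends only on $d,m,\kappa$ and $\delta$. The terms of (6) with $y>1/2$ thus sum to at most
$$\sum_{t\ge1}(CM^de^{-c_2M})^t+e^{-c_2N}(e\kappa/c_0)^{c_0N}.$$
This tends to zero if $c_0$ is sufficiently small. □

**LEMMA 6.** *Suppose $M\to\infty$. Then, with high probability, $w(g)<w_0$ for every $g\in\mathcal N_N$.*

PROOF. Fix $\varepsilon>0$, and set $t=\lceil\alpha N\rceil$. By (1), we can choose $\alpha\in(0,1/2)$ so small that
$$\binom{\#(V)}t(eN/t)^t\exp[-(N-t)w_0/\kappa]\to0 .$$
By (2), $\#(T)\le CK^d\operatorname{cost}(T)$. Thus Lemma 2(ii) shows that, for large $M$, every $g$ with $w(g)\le1-\varepsilon$ lies in $\mathcal G(T)$ for some $T$ of size $t$. By Lemma 3, with high probability there is no $g\in\mathcal N_N$ such that $w_0\le w(g)\le1-\varepsilon$.

Let $\mathcal N^{(i)}$ be the space of functions in $\mathcal G$ that vanish at $\mathbf X_j$ for all $j\le N$ with $j\ne i$. Let $A_i$ be the event that $\mathcal N^{(i)}$ contains a function with $w(g)>1-\varepsilon$ and that every function in $\mathcal N^{(i)}$ vanishes at $\mathbf X_i$. Since $\mathbf X_i$ is independent of $\mathcal N^{(i)}$, we have $P(A_i)\le\kappa\varepsilon$.

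Suppose $\mathcal N_N$ contains a function with $w(g)>1-\varepsilon$ and the conclusion of Lemma 5 holds. Since $\dim\mathcal G=N$, the $N$ evaluation functionals satisfy a nontrivial linear relation. This relation has more than $c_0N$ nonzero coefficients. For each corresponding index $i$, we have $\mathcal N^{(i)}=\mathcal N_N$, so $A_i$ occurs. By Markov's inequality, the probability that more than $c_0N$ of the events $A_i$ occur is at most $\kappa\varepsilon/c_0$. Since $\varepsilon$ is arbitrary, the lemma follows. □

We turn to functions with small support. Form the bipartite graph that joins $v\in V$ to $i\in\{1,\ldots,n\}$ when $\mathbf X_i\in U_v$. Call $T\subset V$ *connected* if it lies in a single component of the subgraph induced by $T\cup\{1,\ldots,n\}$. Set $\pi(T)=\sum_{v\in T}p_v$ and $w_f(g)=\int_{\{g\ne0\}}f$.

**LEMMA 7.** *Let $1\le t\le n/2$ and $0<\theta\le1$. Let $\mathcal T$ be a nonrandom collection of subsets of $V$ of size $t$. For each $T\in\mathcal T$, let a root $v(T)\in T$ and a number $\rho(T)\in[0,1]$ be specified. Consider the event that some $T\in\mathcal T$ is connected and $\mathcal G(T)\cap\mathcal N_n$ contains a function with $w_f(g)\ge\rho(T)$. Its probability is at most*
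$$(64D/\theta^2)^t\sum_{v\in V}\ \max_{T:\,v(T)=v}e^{\theta n\pi(T)}[1-\rho(T)]^{n-2t},$$
*where an empty maximum is zero.*

PROOF. Suppose the event occurs for $T$. Choose at most $t-1$ indices that connect $T$. Choose also at most $t$ indices whose evaluation functionals on $\mathcal G(T)$ form a basis for the span of all $n$ such functionals. Each of these indices is adjacent to $T$. Let $I$ be the set of all chosen indices, and take a spanning tree of $T\cup I$ rooted at $v(T)$.

The common zero set of $\{g\in\mathcal G(T):g(\mathbf X_i)=0\text{ for }i\in I\}$ has probability at most $1-\rho(T)$, and it contains the remaining design points. Conditioning on $\mathbf X_i$, $i\in I$, we bound the desired probability by the sum, over all possible labelled trees, of
$$P(\text{all edges of the tree are present})\,[1-\rho(T)]^{n-2t}.$$

Regard each tree as a plane tree in which the children of each vertex from $V$ are listed in increasing order. There are at most $4^{3t}$ unlabelled rooted plane trees with at most $3t$ vertices. It therefore suffices to show, for a fixed unlabelled tree and a fixed label at the root, that

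$$\sum_{\text{labellings}}P(\text{all edges are present})\prod_{v\in T}e^{-\theta np_v}\le D^t\theta^{-2t}. \tag{7}$$

The indices in a labelling are distinct, so the probability in (7) is a product with one factor for each index $i$. That factor is the probability that $\mathbf X_i$ lies in $U_v$ for every neighbour $v$ of $i$ in the tree. In the sum of these products, drop the distinctness requirements other than the increasing order of siblings, and sum from the leaves upward.

Given $\mathbf X_i$, there are at most $D$ possible labels for each child of $i$. A vertex labelled $v$ with $b$ children contributes at most
$$\binom nbp_v^{\,b}e^{-\theta np_v}\le\frac{(np_v)^b}{b!}e^{-\theta np_v}\le\theta^{-b},$$
whatever $v$ may be. The numbers $b$ sum to $\#(I)\le2t$, so (7) holds. □

From now until the end of the proof of Theorem 1, let $n$ be the least integer such that

$$n\ge N\quad\text{and}\quad\lambda(n)\le D\log(MK). \tag{8}$$

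If $n>N$, then Lemma 1 gives $P(\sigma\le n-1)\le1/\log(MK)$. By (1), $MK\to\infty$. Therefore

$$n\le\max(N,\sigma)\quad\text{with high probability}. \tag{9}$$

After passing to a subsequence, we are in one of two cases.

*Case A: $M>(\log K)^2$.* Then $M\to\infty$ and $\log\#(V)=o(M)$.

*Case B: $M\le(\log K)^2$.* Then $K\to\infty$, and both $D$ and $\lambda(n)$ are at most $(\log K)^C$. By (2), $\lambda(n)\ge K^d(1-CK^{-d})^n$. Thus, in Case B,

$$n\ge cK^d\log K. \tag{10}$$

Set $u=n/(K^d\Gamma)$. By (1), $u\ge cM$. In Case B, (10) gives
$$u\ge c\max(M,M^{1-d}\log K)\ge c(\log K)^{1/d}.$$
Hence $u\to\infty$ in both cases.

**LEMMA 8.** *With high probability, every $g\in\mathcal N_n$ with $w(g)\le w_0$ belongs to $\mathcal G(\mathcal E_n)$.*

PROOF. Choose a representation of $g$ as a linear combination of B-splines that has minimum cost. Its coefficients are nonzero, and by Lemma 2(i) its cost is at most $\Gamma w_0$. Divide its index set into connected components. Let $T$ be a component, and let $h$ be the corresponding part of the sum.

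A design point lies in supports from at most one component, so $h\in\mathcal N_n$. If $T=\{v\}$, it follows that $v\in\mathcal E_n$. We must therefore exclude components of size $t\ge2$, for all $g$ at once.

By minimality, $\operatorname{cost}(h)=\operatorname{cost}(T)\le\Gamma w_0$. Hence $\operatorname{cost}(T)\le\Gamma w(h)$. This follows from Lemma 2(i) if $w(h)\le w_0$, and it is immediate otherwise. By Condition 1,
$$w_f(h)\ge\pi(T)/(\kappa^2\Gamma).$$
Also, $t\le CK^d\Gamma=Cn/u$, so eventually $2t\le n/2$.

Apply Lemma 7 to the sets of size $t$ and cost at most $\Gamma w_0$, with arbitrary roots, $\rho(T)=\pi(T)/(\kappa^2\Gamma)$ and $\theta=1/(4\kappa^2\Gamma)$. By (2),
$$e^{\theta n\pi(T)}[1-\rho(T)]^{n-2t}\le e^{-\theta n\pi(T)}\le e^{-cut}.$$
Moreover, $64D/\theta^2\le CM^{3d}\le Cu^{3d}$. Since $u\to\infty$, the probability that there is a component of size $t$ is eventually at most $\#(V)e^{-cut}$. In Case A, the sum of this bound over $t\ge2$ tends to zero, and we are done. In Case B, its sum over $t>\log K$ tends to zero.

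It remains to consider $2\le t\le\log K$ in Case B. Let $v=v(T)$ minimize $\nu(U_v)$ over $T$.

If $v'$ and $v''$ have different terms, then the term of $v''$ contains a coordinate outside that of $v'$, since both terms are maximal. By (B1),

$$\nu(U_{v'}\cap U_{v''})\le CK^{-1}\nu(U_{v'}). \tag{11}$$

Let $O$ be the set of points that lie in the supports of two members of $T$ with different terms. By (11),
$$\nu(O\cap U_{v'})\le CtK^{-1}\nu(U_{v'})=o(\nu(U_{v'})),\qquad v'\in T,$$
uniformly in $T$.

Next, $\nu(U_{v'}\setminus U_v)\ge c\,\nu(U_{v'})$ for every $v'\in T$ other than $v$. If the terms of $v$ and $v'$ differ, this follows from (11). If they agree, then (B1) and the choice of $v$ show that one of the at most $(m+1)^d$ cells of $U_{v'}$ lies outside $U_v$.

A point outside $O$ lies in at most $(m+1)^d$ supports from $T$. By (B3), $h\ne0$ almost everywhere on $\bigcup_{v'\in T}U_{v'}\setminus O$. Count separately the parts of this set inside and outside $U_v$, and use $\sum_{v'\ne v}\nu(U_{v'})\ge\operatorname{cost}(T)/2$. We get
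$$w_f(h)\ge p_v-o(p_v)+c\sum_{v'\in T\setminus\{v\}}\nu(U_{v'})\ge p_v+c_3\pi(T),$$
where $c_3\in(0,1]$ depends only on $d,m$ and $\kappa$.

Apply Lemma 7 again, to all sets of size $t$, with $\rho(T)=p_v+c_3\pi(T)$ and $\theta=c_3/4$. By (2), eventually $\rho(T)\le1/2$. Since $1-\rho(T)\le(1-p_v)e^{-c_3\pi(T)}$, it follows from (2) and (10) that
$$e^{\theta n\pi(T)}[1-\rho(T)]^{n-2t}\le4^t(1-p_v)^ne^{-c_3n\pi(T)/4}\le4^t(1-p_v)^nK^{-ct}.$$
The probability that there is a component with $2\le t\le\log K$ is therefore at most
$$\lambda(n)\sum_{t\ge2}(CDK^{-c})^t.$$
This tends to zero, since $D$ and $\lambda(n)$ are at most $(\log K)^C$. □

For $v\in V$, let $i(v)$ be the least $i$ such that $\mathbf X_i\in U_v$.

**LEMMA 9.** *With high probability, the indices $i(v)$, $v\in\mathcal E_n$, are distinct.*

PROOF. By (1) and (2),

$$\lambda(N)\le C(MK)^d\exp(-cM^d). \tag{12}$$

In Case A this tends to zero, so $\mathcal E_n$ is empty with high probability.

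In Case B, consider first pairs with the same term and overlapping supports. Each $v$ belongs to at most $C$ such pairs. By (B1), a pair can be ordered as $(v,v')$ so that $U_{v'}$ has a cell outside $U_v$. The expected number of these pairs contained in $\mathcal E_n$ is thus at most $C\lambda(n)(1-cK^{-d})^n$, which tends to zero by (10). Pairs with disjoint supports cannot have $i(v)=i(v')$.

Now condition on $\mathbf X_1,\ldots,\mathbf X_n$, and let $v,v'\in\mathcal E_n$ have different terms. The point $\mathbf X_{i(v)}$ has the distribution of $\mathbf X$ given $\mathbf X\in U_v$. By (11), it lies in $U_{v'}$ with probability at most $C/K$. By Markov's inequality, $\#(\mathcal E_n)\le K^{1/3}$ with high probability. Summing over pairs completes the proof. □

PROOF OF THEOREM 1. After passing to a further subsequence, either $M\to\infty$ or $M$ is bounded. If $M\to\infty$, then Lemma 6 and the inclusion $\mathcal N_n\subset\mathcal N_N$ show that, with high probability, $w(g)<w_0$ for every $g\in\mathcal N_n$. If $M$ is bounded, then we are in Case B, and $n/N\to\infty$ by (1) and (10). The same conclusion then follows from Lemma 3 with $\mathcal F=\mathcal G$ and $t=N$.

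By Lemma 8, $\mathcal N_n=\mathcal G(\mathcal E_n)$ with high probability. Suppose that this holds, together with (9) and the conclusion of Lemma 9. List the members of $\mathcal E_n$ in increasing order of $i(v)$. The matrix
$$\big(B_v(\mathbf X_{i(v')})\big)_{v,v'\in\mathcal E_n}$$
is then triangular with nonzero diagonal entries. Since $i(v)\le\sigma$ for all $v$, no nonzero function in $\mathcal G(\mathcal E_n)$ vanishes at all of $\mathbf X_1,\ldots,\mathbf X_\sigma$. Hence $\tau\le\max(n,\sigma)\le\max(N,\sigma)$. The reverse inequality always holds. □

PROOF OF COROLLARY 1. The hypothesis implies that $M\to\infty$ and that the right side of (12) tends to zero. By Lemma 1, $\sigma\le N$ with high probability, and Theorem 1 applies. For the last assertion, take $m=0$, $K=2$, $f$ uniform and $\mathcal S=\{s:\#(s)\le d\}$, and code the two levels as $\pm1$. □

PROOF OF COROLLARY 2. Conditions 1 and 2 hold and $N=O(K^d)$, so it suffices to prove the assertion for $\sigma$. Since $D$ is bounded, Lemma 1 reduces this to showing that, for $0<\varepsilon<1$,
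$$\lambda(n_+)\to0\quad\text{and}\quad\lambda(n_-)\to\infty,\qquad\text{where }n_\pm=\lfloor(1\pm\varepsilon)\gamma K^d\log K\rfloor .$$

By (2), the terms of size less than $d$ contribute $o(1)$ to $\lambda(n_+)$. Call a univariate B-spline interior if its support consists of $m+1$ intervals. There are at most $2m$ others, and each of these is supported within $m/K$ of an endpoint.

Let $\#(s)=d$. There are $O(K^j)$ products with term $s$ that have exactly $j$ interior factors. Each is supported within $O(1/K)$ of a face $F$ of dimension $j$ and satisfies
$$p_v\ge(m+1)^jK^{-d}\big[\min\nolimits_Ff^{(s)}-o(1)\big].$$
Their contribution to $\lambda(n_+)$ is $O(K^{-j\varepsilon+o(1)})$ if $j\ge1$, and it is $o(1)$ if $j=0$. Thus $\lambda(n_+)\to0$.

Now let $s$ and $F$ attain the maximum that defines $\gamma$, and set $j=\dim F\ge1$. In the $j$ free directions of $F$, take interior B-splines supported near a point of $F$ at which $f^{(s)}$ is smallest. In the other directions, take $B_1$ or $B_J$ as appropriate; each is supported on one interval. This gives a number of products of order $K^j$, each with
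$$p_v\le(1+\varepsilon)(m+1)^jK^{-d}\min\nolimits_Ff^{(s)}.$$
Hence $\lambda(n_-)\ge K^{j\varepsilon^2-o(1)}\to\infty$. □

PROOF OF COROLLARY 3. The log-likelihood
$$\ell(g)=\sum_{i\le n}g(\mathbf X_i)-n\log\int e^g$$
is continuous and concave on $\mathcal G$ modulo the constants. If $n<\sigma$, choose $v\in\mathcal E_n$. Then $\ell(g-B_v)>\ell(g)$ for every $g$, so there is no maximum.

Let $n\ge\tau$. With probability one, no coordinate of a design point is a knot, so $g(\mathbf X_i)\le\operatorname{ess\,sup}g$ for all $i$ and all $g\in\mathcal G$. If $g$ is nonconstant, identifiability makes at least one of these inequalities strict. Hence
$$\lim_{t\to\infty}\ell(tg)/t=\sum_{i\le n}\big[g(\mathbf X_i)-\operatorname{ess\,sup}g\big]<0 .$$
A continuous concave function on a finite-dimensional space that tends to $-\infty$ along every ray from the origin attains its maximum. The first assertion now follows from Theorem 1.

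If $M$ is bounded, then (1), (9) and (10) show that $\sigma>N$ with high probability. Thus $\tau=\sigma$ with high probability, which gives the second assertion. □
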